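# Deriving the robust counterpart of a concave uncertain inequality from its steepest slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal, den Hertog and Vial showed that an inequality that is concave in the uncertain parameters holds on a convex uncertainty set if and only if a single inequality in an additional vector $v$ is solvable, provided that a relative interior condition holds at the nominal value. Their proof invokes Fenchel's duality theorem. We give a short self-contained proof in which $v$ is written down directly: its length is the steepest slope at which the constraint is violated outside the uncertainty set, and its direction is the one in which this slope is approached. No duality, separation, minimax or extension theorem is used. The proof needs neither compactness of the uncertainty set nor closedness of the constraint function, and it produces the solution $v$ of least Euclidean norm.

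**Keywords:** robust counterpart, nonlinear inequality, Fenchel duality, steepest slope, elementary proof
**JEL codes:** C61

## 1 Introduction

In Robust Optimization a constraint has to hold for every parameter value in an uncertainty set, and the first task is to replace these infinitely many inequalities by finitely many. For constraints that are concave in the parameters, the standard tool is Theorem 2 of Ben-Tal, den Hertog and Vial [3]. Under a regularity condition, it expresses the *Robust Counterpart (RC)* through the support function of the uncertainty set and the concave conjugate of the constraint function. The difficulty lies in showing that a certain vector $v$ exists. In [3] this is delegated to Fenchel's duality theorem.

The purpose of this note is to prove the theorem from the definitions. The idea is that a gradient equals the steepest slope times the steepest direction, and that this description still makes sense when nothing is differentiable. Regularity makes the steepest slope finite. One differentiation of the Euclidean norm then shows that slope times direction is the required vector. Apart from this derivative, we use only an orthonormal basis and a convergent subsequence of unit vectors.

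Let us turn to earlier work. Later derivations of nonlinear robust counterparts, such as [6] and [12], also start from a strong duality theorem. Fenchel's theorem is in turn usually obtained from a separation theorem [10], from the existence of subgradients [4], or from the Hahn–Banach theorem [11]. Results of this family are easily derived from one another (see [1]), so quoting any of them would only move the difficulty.

Closest to our approach are Gale [5], who characterized the existence of multipliers by bounded steepness, and Simons [11], who gave sharp formulas for the least norm of a multiplier. They obtain the multiplier by separation and by the Hahn–Banach theorem, respectively. The link between steepest directions and shortest subgradients is also classical [7, Chapter VIII], but there subgradients are already known to exist. Perturbing an extremal unit vector is a device borrowed from the representation of linear functionals on Hilbert space [9], and differentiable norms have been used in constructive versions of the Hahn–Banach theorem [8]. Our contribution is to combine these ideas into a direct existence proof for $v$. We have not found this proof in the literature, and we claim no novelty for the statements themselves.

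Section 2 contains the theorem, its complete proof and two corollaries. Section 3 gives two examples, and Section 4 compares the proof with the known ones.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{ri}(S)$ for the interior of $S$ relative to its affine hull. Concave functions take values in $\mathbb{R}\cup\{-\infty\}$, and $\mathrm{dom}$ denotes the set on which they are finite. The support function and the partial concave conjugate are

$$\delta^*(y|S)=\sup_{\zeta\in S}y^T\zeta,\qquad f_*(v,x)=\inf_{a\in \mathrm{dom}f(\cdot,x)}\{a^Tv-f(a,x)\}.$$

Superscripts label vectors and subscripts label scalars.

## 2 Robust Counterpart (RC) via the steepest slope

Let $f(a,x)$ be concave in $a\in\mathbb{R}^m$ for each $x\in\mathbb{R}^n$. We consider

$$(RC)\qquad f(a,x)\le 0\quad\forall a\in U,\qquad U=\{a^0+A\zeta\mid \zeta\in Z\},$$

where $A\in\mathbb{R}^{m\times L}$ and $Z\subset\mathbb{R}^L$ is convex with $0\in\mathrm{ri}(Z)$. In [3] the set $Z$ is also compact, which we shall not need.

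**Definition 1** ([3]) *We call $a^0$ regular if it belongs to $\mathrm{ri}(\mathrm{dom}f(\cdot,x))$ for every $x$.*

**Theorem 2** ([3, Theorem 2]) *In the above setting, suppose that $a^0$ is regular. Then $x$ satisfies (RC) if and only if there is a $v\in\mathbb{R}^m$ with*

$$(FRC)\qquad (a^0)^Tv+\delta^*(A^Tv|Z)-f_*(v,x)\le 0 .$$

**Proof:** Fix $x$, and put $g=f(\cdot,x)$ and $D=\mathrm{dom}\,g$. The first two terms of (FRC) add up to $\sup_{u\in U}v^Tu$, and $-f_*(v,x)=\sup_{a\in D}\{g(a)-v^Ta\}$. Neither supremum is $-\infty$, so (FRC) says precisely that

$$g(a)\le v^T(a-u)\qquad\forall a\in D,\ u\in U. \tag{1}$$

Taking $a=u\in U\cap D$ shows that (1) implies (RC), since $g=-\infty$ outside $D$.

Conversely, assume (RC). Let $K$ be the set of all finite sums

$$(y,t)=\sum_i\lambda_i\,\big(a^i-u^i,\ g(a^i)\big),\qquad \lambda_i\ge0,\ a^i\in D,\ u^i\in U.$$

This set is closed under nonnegative linear combinations. It suffices to find $v$ such that $t\le v^Ty$ on $K$.

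*Step 1: using the hypotheses.* If $\lambda=\sum_i\lambda_i>0$, let $\bar a\in D$ and $\bar u\in U$ be the averages of the $a^i$ and of the $u^i$ with weights $\lambda_i/\lambda$. By concavity,

$$y=\lambda(\bar a-\bar u),\qquad t\le\lambda g(\bar a). \tag{2}$$

If moreover $y=0$, then $\bar a=\bar u\in U$, and (RC) gives $t\le 0$. The case $\lambda=0$ being trivial, we have

$$(0,t)\in K\ \Longrightarrow\ t\le0. \tag{3}$$

Next, let $a\in D$ and $u=a^0+A\zeta$ with $\zeta\in Z$. Since $a^0\in\mathrm{ri}(D)$ and $0\in\mathrm{ri}(Z)$, for small $\varepsilon>0$ we have $a'=a^0-\varepsilon(a-a^0)\in D$ and $u'=a^0-\varepsilon A\zeta\in U$. Because $a'-u'=-\varepsilon(a-u)$, the convex cone $E=\{y\mid (y,t)\in K\text{ for some }t\}$ is closed under negation. Hence $E$ is a linear subspace.

*Step 2: the steepest slope is finite.* Choose an orthonormal basis $b^1,\dots,b^r$ of $E$, and numbers $t_j^{\pm}$ with $(\pm b^j,t_j^{\pm})\in K$. Given $(y,t)\in K$, we can cancel each coordinate of $y$ by adding one of these points with a weight between $0$ and $\|y\|$. Applying (3) to the result gives $t\le\|y\|\sum_j(|t_j^+|+|t_j^-|)$. So there is a least $\theta\ge0$ such that

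$$t\le\theta\|y\|\qquad\forall (y,t)\in K. \tag{4}$$

*Step 3: $v$ is slope times direction.* If $\theta=0$, take $v=0$. Otherwise, by minimality of $\theta$ and scaling, there are $(e^k,t_k)\in K$ with $\|e^k\|=1$ and $t_k\to\theta$. Passing to a subsequence, we may assume that $e^k\to e$, where $\|e\|=1$. For $(y,t)\in K$ and $s\ge0$, apply (4) to $(e^k+sy,\ t_k+st)\in K$ and let $k\to\infty$:

$$\theta+st\le\theta\|e+sy\|.$$

The two sides are equal at $s=0$. Comparing their right derivatives there gives $t\le\theta e^Ty$. Thus $v=\theta e$ satisfies (1). $\square$

The proof in [3] also identifies the worst-case value of the constraint. This follows here by a shift.

**Corollary 3** *Under the assumptions of Theorem 2,*

$$\sup_{a\in U}f(a,x)=\min_{v\in\mathbb{R}^m}\big\{(a^0)^Tv+\delta^*(A^Tv|Z)-f_*(v,x)\big\}.$$

**Proof:** Call the left-hand side $F$, and note that $F\ge f(a^0,x)>-\infty$. The expression in braces equals $\sup_{a\in D,\,u\in U}\{g(a)-v^T(a-u)\}$, which is at least $F$ (take $a=u$). This settles the case $F=+\infty$. If $F$ is finite, Theorem 2 applied to $f-F$ gives a $v$ for which the expression is at most $F$. $\square$

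Step 3 does not use regularity. It therefore also proves, in the present setting, the criterion of Gale [5] and the norm formula of Simons [11].

**Corollary 4** *Let $f(\cdot,x)$ be concave with nonempty domain, and let $U$ be as above, with $a^0$ not necessarily regular. Then (FRC) has a solution $v$ if and only if, for some $\theta\geq 0$,*

$$f(a,x)\le\theta\,\inf_{u\in U}\|a-u\|\qquad\forall a\in\mathbb{R}^m. \tag{5}$$

*In that case the least such $\theta$ is the least norm of a solution, and Step 3 constructs a solution of this norm.*

**Proof:** If $v$ satisfies (1), then (5) holds with $\theta=\|v\|$ by the Cauchy–Schwarz inequality. Conversely, (5) implies (4) by (2), and (4) contains (5) as a special case. So both have the same least constant $\theta$, and Step 3 gives a solution of norm $\theta$. $\square$

We add three remarks.

1. Regularity is used only at the given $x$, and only to show that $E$ is a subspace. Any point of $\mathrm{ri}(U)\cap\mathrm{ri}(D)$ can take the place of $a^0$ in that argument.

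2. Inequality (5) is a *globalized* robust constraint in the sense of [2]: violations outside $U$ are allowed in proportion to the distance from $U$. In these terms, Steps 1 and 2 lead from (RC) to a globalized constraint, and Step 3 leads from there to (FRC).

3. The same steps prove the part of Fenchel's theorem that is used in [3]. Let $\varphi:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ be convex, let $\mathrm{ri}(\mathrm{dom}\,\varphi)$ meet $\mathrm{ri}(D)$, and let $\mu=\sup(g-\varphi)$ be finite. In the definition of $K$, replace $U$ by $\mathrm{dom}\,\varphi$ and $g(a)$ by $g(a)-\varphi(u)-\mu$. This function is concave in $(a,u)$ and nonpositive for $a=u$, so (3) holds, and $E$ is a subspace by Remark 1. Steps 2 and 3 give a $v$ with $\sup_u\{v^Tu-\varphi(u)\}-\inf_a\{v^Ta-g(a)\}\le\mu$. The reverse inequality follows by taking $a=u$.

## 3 Computing the steepest slope

The first example shows why Step 3 works with a sequence: the steepest slope need not be attained.

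**Example 5 Linear constraint.** *Let $f(a,x)=a^Tx-\beta$, and let $x\ne0$ satisfy (RC). For $u\in U$,*

$$f(a,x)=x^T(a-u)+f(u,x)\le\|x\|\,\|a-u\|.$$

*For $u=a^0$ and $a=a^0+kx$, the ratio $f(a,x)/\|a-u\|$ tends to $\|x\|$ as $k\to\infty$. Hence $\theta=\|x\|$, $e=x/\|x\|$ and $v=x$, and (FRC) takes the familiar form*

$$(a^0)^Tx+\delta^*(A^Tx|Z)\le\beta.$$

*If $f(\cdot,x)<0$ on $U$, then no pair $(a,u)$ attains the slope $\theta$.* $\square$

The second example shows what goes wrong without regularity.

**Example 6 Infinite slope.** *Let $m=L=1$, $a^0=-1$, $A=1$ and $Z=[-1,1]$, so that $U=[-2,0]$. Let $f(a,x)=\sqrt a$ for $a\ge0$, and $f(a,x)=-\infty$ otherwise. Then (RC) holds, but $a^0$ is not regular. Inequality (5) would require $\sqrt a\le\theta a$ for all $a>0$, which is impossible. By Corollary 4, (FRC) has no solution.* $\square$

## 4 Comparison with known proofs

The printed proof in [3] is only a few lines long, because Fenchel's theorem already contains the existence of $v$. A fair comparison must therefore include the proof of that theorem. Table 1 lists what the standard routes establish along the way.

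| Route | Intermediate results |
|---|---|
| Separation: [3] with [10, Theorem 31.1] | Relative interiors of epigraphs and of differences of convex sets; the proper separation theorem; exclusion of vertical hyperplanes |
| Value function: [4, Sections 3.1 and 3.3] | Convexity of the value function; sublinearity of directional derivatives; existence of subgradients, by induction over a basis; passage from interiors to relative interiors |
| Hahn–Banach: [11] | The Hahn–Banach theorem; an auxiliary sublinear functional; a bound on the slope |
| Section 2 | A bound on the slope (Steps 1 and 2); one derivative of the norm (Step 3) |

Table 1: Ingredients of complete proofs of Theorem 2.

Each of the first three routes rests on a general existence theorem for hyperplanes, subgradients or linear functionals, and then fits the robust constraint to it. In Section 2 the whole existence argument is Step 3. It has no induction, takes no closures, and needs no rules for relative interiors beyond their definition. No vertical hyperplane has to be excluded afterwards, since the coefficient of $t$ equals $1$ throughout.

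After Step 1 one could also finish briefly with the classical argument behind the Hahn–Banach theorem, extending a linear majorant one dimension at a time. That route involves an induction with a choice at each stage. Step 3 obtains $v$ at once, and the vector it obtains is the shortest one. The price is a reliance on the Euclidean structure, so our proof does not cover the general vector spaces treated in [11]. For Theorem 2 this is no restriction.
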